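# Sharp error bounds for cosine-weighted sliced inverse regression on a Gaussian data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIRds method of Chavent *et al.* (2014) estimates the direction of the last block of a stream by combining the SIR directions of all blocks, each weighted by its squared cosine with the last one. We determine how much can be gained by using arbitrary nonnegative functions of the same cosines as weights. The setting is a single index model with a standard Gaussian regressor in dimension $p$, a common link, fixed slices for which SIR is nondegenerate, and $T\le e^{cp}$ blocks of size $n\ge Cp$. At least $m$ past blocks, at unknown positions, share the current direction, where $1\le m\le0.9T$. The other directions are arbitrary. We obtain the best worst-case mean squared error up to constant factors. When $m$ is a fixed proportion of $T$, it is

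$$\frac1n\left(\frac pT+\sqrt{\frac{p}{\log(2+T/\sqrt p)}}+p^{1/3}\right).$$

Computing the weights on a separate half of each block removes the last term and leaves the other two.

**Keywords:** Sliced Inverse Regression (SIR), data stream, adaptive weights, lower bound

## 1 Introduction

Sliced inverse regression (Li, 1991) estimates the direction through which a regressor $X\in\mathbb R^p$ acts on a response $Y$, called the effective dimension reduction (EDR) direction. In a stream, this direction may change between blocks. We consider $T$ blocks of size $n$, where block $t$ follows the model

$$Y=f(X'\beta_t,\varepsilon),\qquad \|\beta_t\|=1.\tag{1}$$

The aim is to estimate the current direction $\beta_T$.

Let $\widehat b_t$ be the unit SIR direction of block $t$. For equal block sizes, the SIRds estimator of Chavent *et al.* (2014) is the principal eigenvector of $\sum_t\cos^2(\widehat b_t,\widehat b_T)\,\widehat b_t\widehat b_t'$. The cosines are meant to retain the blocks that share the current direction and to discard the rest. These authors prove root-$n$ consistency when all directions coincide, and study changes of direction by simulation. If $m$ past blocks share the current direction, one would hope for a squared error of order $p/(nm)$, the optimal order for the pooled sample (Lin *et al.*, 2021). We ask how close any choice of cosine weights can come to it.

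Later work on SIR includes online updates (Cai *et al.*, 2020) and distributed estimation of a common subspace (Xu *et al.*, 2022). The closest work to our question concerns mean vectors. Marienwald *et al.* (2021) and Blanchard *et al.* (2024) average the samples that a distance test finds close to the target. In the isotropic case, the test in the latter paper resolves squared distances of order $\sqrt p\log T/n$, and its minimax results concern the oracle risk as the dimension grows. The scale $\sqrt p$ is also familiar from distance-based clustering (Arora and Kannan, 2001). Limitations of similarity weights are known in image denoising (Arias-Castro *et al.*, 2012; Maleki *et al.*, 2012). For bounds over all estimators in related models, see Diakonikolas *et al.* (2018), Chakraborty and Maity (2026) and Tian *et al.* (2026).

We prove a finite-sample lower bound for every rule that turns the cosines with the last block into nonnegative weights, and we match it with explicit weights. Both bounds hold under the Gaussian assumptions (A1)–(A3) below. When $m$ is proportional to $T$, they show that the scale $\sqrt p/n$ can be beaten, but only by the square root of a logarithm of the stream length, and only down to $p^{1/3}/n$. To our knowledge, neither this rate nor the cube-root floor was known.

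Section 2 defines the estimators and states the two bounds. Section 3 extends them to split blocks. Section 4 compares them with an estimator outside the class, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Cosine-weighted SIR estimators for a data stream

### 2.1 SIR in one block

The direction $\widehat b_t$ is a unit eigenvector for the largest eigenvalue of $\widehat\Sigma^{-1}\widehat\Gamma$. Here $\widehat\Sigma$ is the empirical covariance of $X$ in block $t$, and $\widehat\Gamma$ is the covariance of its slice means, weighted by slice frequencies. If the eigenvalue is multiple, $\widehat b_t$ is drawn uniformly from the unit sphere of the eigenspace. We make three assumptions.

- **(A1)** The blocks are independent. Block $t$ contains $n$ independent observations from (1), with $X\sim\mathcal N(0,I_p)$ independent of $\varepsilon$. The link $f$ and the law of $\varepsilon$ do not depend on $t$.
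- **(A2)** The range of $Y$ is divided into $H$ fixed slices of positive probability, and $\lambda:=\mathbb V(\mathbb E(X'\beta_t\mid\text{slice of }Y))>0$.
- **(A3)** $n\ge C_0p$, $\ T\le e^{c_0p}$ and $1\le m\le0.9T$.

Here $C_0$ is sufficiently large and $c_0$ sufficiently small. These and all other constants, including those in $\asymp$, depend only on $f$, the law of $\varepsilon$ and the slices. Since $T\ge2$, (A3) requires $p$ to be large.

Let $\mathcal B_m$ be the set of sequences $(\beta_1,\dots,\beta_T)$ with $\beta_t=\beta_T$ for at least $m$ indices $t<T$. The normalized risk of an estimator is

$$R(\widehat v)=n\sup_{\mathcal B_m}\mathbb E\sin^2(\widehat v,\beta_T).$$

The current block alone has $R(\widehat b_T)\asymp p$, by Lemma 1 in the Appendix.

### 2.2 The class of estimators

A *diagnostic* $D_t$ is any statistic of block $t$ that is unchanged when all its regressors are multiplied by the same orthogonal matrix. Examples are the responses and the SIR eigenvalues.

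We call $\widehat v$ *cosine-weighted* if it is a principal eigenvector of

$$M=\sum_{t=1}^Tw_t\widehat b_t\widehat b_t',\qquad w_t\ge0,\quad\sum_tw_t=1,\tag{2}$$

where $(w_1,\dots,w_T)$ is any measurable function of all the squared cosines $\cos^2(\widehat b_s,\widehat b_T)$, $s<T$, and all the diagnostics. The function may depend on $n,p,T,m$ and on the model. The class contains SIRds, thresholded cosines, nearest-neighbour weights, and kernel weights whose bandwidth is chosen from these cosines.

SIRds itself need not be consistent on $\mathcal B_m$. Suppose that the remaining $T-1-m\geq1$ blocks have a direction $\beta^*$ at angle $\phi\in(0,\pi/2)$ from $\beta_T$. As $n\to\infty$, its matrix tends to a multiple of

$$(m+1)\beta_T\beta_T'+(T-1-m)\cos^2\phi\;\beta^*\beta^{*\prime},$$

which does not have $\beta_T$ as an eigenvector. The two scenarios simulated by Chavent *et al.* (2014) use $\phi=\pi/2$. Sharper weights repair this defect, but the following bound applies to them too.

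### 2.3 Lower and upper bounds

Put

$$L=\log\frac{eT}m,\qquad\bar\Lambda=\log\frac{eT}{\min(m,\sqrt p)},\qquad r_1=\frac pm+L\sqrt{\frac p{\bar\Lambda}},\qquad r_2=L^{2/3}p^{1/3}.$$

**Theorem 1** *Under (A1)–(A3), every cosine-weighted estimator satisfies*

$$R(\widehat v)\ge c\,(r_1+r_2).$$

*This remains true if the weights may also use the true errors $\sin(\widehat b_t,\beta_t)$, and if all the $\beta_t$ lie in a fixed plane.*

For the converse, take $\Lambda\in[L,\bar\Lambda]$. Define weights $w^\Lambda$ by setting $w_T=0$ and using one of two rules for the past blocks.

- If $\Lambda<8L$, give weight $1/m$ to the $m$ blocks with the largest squared cosines.
- If $\Lambda\ge8L$, take $w_t$ proportional to $\{\cos^2(\widehat b_t,\widehat b_T)\}^q$, where $q=c_*n\sqrt{\Lambda/p}$ and $c_*>0$ is a sufficiently small constant.

**Theorem 2** *Under (A1)–(A3), the estimator with weights $w^\Lambda$ satisfies*

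$$R(\widehat v)\le C\left(\frac pm+L\sqrt{\frac p\Lambda}+\Lambda\right).\tag{3}$$

*For $\Lambda=\min(\bar\Lambda,r_2)$, this is at most $C(r_1+r_2)$. The smallest risk of a cosine-weighted estimator is therefore of order $r_1+r_2$.*

In particular, cosine weights can reach the pooled order $p/m$ if and only if $m^2\log(eT/m)=O(p)$.

### 2.4 Origin of the cube root

We give the idea informally. A direction at squared distance $x/n$ from $\beta_T$ lowers the cosine by about $x/n$, whereas the noise in the cosine has order $\sqrt p/n$. Suppose that we retain the cosines lying $\sqrt\Lambda$ standard deviations above their usual value. The displaced blocks are then discounted by a factor $m/T$ only if $x\gtrsim L\sqrt{p/\Lambda}$.

Two effects limit $\Lambda$. Enough blocks must remain, which gives $\Lambda\lesssim\bar\Lambda$. The retained blocks also lean towards the error of $\widehat b_T$, which creates a squared bias $\Lambda/n$. Balancing $L\sqrt{p/\Lambda}$ with $\Lambda$ gives $r_2$.

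A general rule could try to cancel this bias by adding blocks with unusually small cosines. The main step in Theorem 1 is to construct a stream in which this fails: a small cosine is then attributable to a displaced direction rather than to noise.

## 3 Extension to split blocks

Suppose now that each block consists of two independent halves of size $n$, with SIR directions $\widehat b_t$ and $\widetilde b_t$. A *split cosine-weighted* estimator computes its weights from the first halves, as in Section 2.2, and returns a principal eigenvector of $\sum_tw_t\widetilde b_t\widetilde b_t'$. Blanchard *et al.* (2024) also separate the data used for testing from the data used for averaging.

**Theorem 3** *If the half-blocks satisfy (A1)–(A3), the smallest risk of a split cosine-weighted estimator is of order $r_1$. This order is attained by the weights $w^{\bar\Lambda}$.*

Thus $r_2$ is the cost of selecting and averaging with the same estimates. It dominates only for very long streams, with $\bar\Lambda\gtrsim L^{2/3}p^{1/3}$.

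## 4 Comparison with another use of the stored directions

The stored directions contain more information than cosine weights extract. To show this, we use the resilience argument of Steinhardt *et al.* (2018), for which we claim no novelty. Let $v_I$ be a principal eigenvector of $\sum_{t\in I}\widehat b_t\widehat b_t'$. Among the sets $I$ of $m$ past blocks, let $\widehat I$ minimize

$$\max\{\sin(v_I,v_J):J\subset I,\ |J|\ge m/2\}.$$

**Proposition 1** *Under (A1)–(A3), if $m\ge2T/3$, then $R(v_{\widehat I})\le C(p/T+1)$.*

This estimator involves an exhaustive search and serves only as a comparison. For $2T/3\le m\le0.9T$ and $p\le T\le e^{c_0p}$, the results read as follows.

| Estimator | Order of $R$ |
|---|---|
| SIR on the current block | $p$ |
| Best cosine weights | $\sqrt{p/\log T}+p^{1/3}$ |
| Best split cosine weights | $\sqrt{p/\log T}$ |
| $v_{\widehat I}$ | at most a constant |

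## 5 Concluding remarks

Under (A1)–(A3), the best modification of the SIRds weights is simple: drop the current block from the sum, then keep the nearest blocks or raise the weights to a suitable power. No other nonnegative function of the same cosines and diagnostics improves the worst-case order.

The lower bounds apply to any larger model containing ours. The upper bounds are proved only for the standard Gaussian design, and their tuning uses $m$ and a model constant. We have not treated negative weights, iterated reweighting, several indices, or streams in which the relevant blocks are known to be the most recent ones.

## Appendix: Proofs

Write $\beta=\beta_T$, $b=\widehat b_T$, $\Pi=I_p-\beta\beta'$, $x_t=n\sin^2(\beta_t,\beta)$ and $y_\pm=\max(\pm y,0)$. The constants $c,C$ may change from line to line. They do not depend on $c_0,C_0$, which are fixed last. Note that $1\le L\le\bar\Lambda\le3c_0p$, so $r_2\ge L$. Choose signs so that

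$$\widehat b_t=\rho_t\beta_t+\sigma_tU_t,\qquad\rho_t,\sigma_t\ge0,\quad U_t\perp\beta_t,\quad\|U_t\|=1.$$

We use the fact that a coordinate $y$ of a uniform unit vector in $\mathbb R^{p-1}$ has density proportional to $(1-y^2)^{(p-4)/2}$ and satisfies $P(y\ge s)\le e^{-ps^2/4}$ for $s\geq0$.

The role of $p/n$ in SIR is well known (Lin *et al.*, 2018). We need a two-sided concentration bound.

**Lemma 1**

*(i) The law of $(\sigma_t,D_t)$ does not depend on $\beta_t$. The vector $U_t$ is uniform on the unit sphere of $\beta_t^\perp$ and independent of $(\sigma_t,D_t)$.*

*(ii) There is a deterministic $\tau\in[c,C]$ such that, for all $x\ge0$,*

$$P\{|n\sigma_t^2-\tau p|>C(\sqrt{px}+x)\}\le Ce^{-x}.$$

*(iii) For every unit vector $u$, the variable $\sqrt n\,\sigma_tu'U_t$ has sub-Gaussian norm at most $C$.*

PROOF OF LEMMA 1. Part (i) follows from the orthogonal equivariance of SIR and the invariance of the law of $X$.

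(ii) It suffices to treat $1\le x\le cn$, with $\beta_t$ the first basis vector. Work in the $(n-1)$-dimensional space of centered vectors. Let $z$ be the centered first column of the design, $\bar z=z/\|z\|$, and $G$ the matrix of the other centered columns. Let $\mathcal H$ be the space of centered vectors that are constant on slices. Then $G$ is standard Gaussian and independent of $(z,\mathcal H)$. Denote by $P_G$ the projector on its range.

SIR finds the vector of $\mathrm{Span}(z,G)$ making the smallest angle with $\mathcal H$. This is the projection $a\bar z+Gu$ of the unit vector $h\in\mathcal H$ whose projection is longest. For any unit $h$,

$$a=\frac{\bar z'(I-P_G)h}{\bar z'(I-P_G)\bar z},\qquad Gu=P_G(h-a\bar z),$$

and the squared length of the projection is $h'P_Gh+a^2\bar z'(I-P_G)\bar z$.

Put $\kappa=(p-1)/(n-1)$ and $\delta=\sqrt{x/n}$. With probability at least $1-Ce^{-x}$,

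$$\|z\|^2=n(1+O(\delta)),\qquad\|P_{\mathcal H}\bar z\|^2=\lambda+O(\delta),\qquad g'P_Gg=\kappa+O\Big(\frac{\sqrt{px}+x}n\Big)$$

for all unit $g\in\mathcal H+\mathbb Rz$. The first two statements follow from Bernstein's inequality. The third follows from concentration of the beta distribution and polarization in a space of dimension at most $H$.

Uniformly in $h$, we then have $a=\bar z'h+O(\delta)$, and the squared length is $\kappa+(1-\kappa)(\bar z'h)^2+O(\delta)$. The maximizer is thus unique up to sign, and it satisfies

$$a^2=\lambda+O(\delta),\qquad\|h-a\bar z\|^2=1-\lambda+O(\delta).$$

Here $\lambda<1$, since $X'\beta_t$ is not discrete.

In the polar decomposition $G=QS^{1/2}$, the Wishart matrix $S$ is independent of $(Q,z,\mathcal H)$, which determines $\pm(h,a)$. Hence $\|u\|^2=\|P_G(h-a\bar z)\|^2/\chi^2_{n-p+1}$, with an independent chi-squared variable. With probability at least $1-Ce^{-x}$, it follows that

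$$\frac{\sigma_t^2}{\rho_t^2}=\frac{\|u\|^2\|z\|^2}{a^2}=\frac{1-\lambda}\lambda\,\frac{n\kappa}{n-p+1}+O\Big(\frac{\sqrt{px}+x}n\Big).$$

Applying the Lipschitz map $s\mapsto s/(1+s)$ proves (ii).

(iii) With probability at least $1-Ce^{-x}$, we have $n\sigma_t^2(u'U_t)^2\le C(p+x)\min(1,4x/p)\le Cx$. □

**The law of a cosine.** For $t<T$, let $a_t=b'\widehat b_t$ and $\chi_t=b'\beta_t$. Let $y_t$ be the coordinate of $U_t$ along $b-\chi_t\beta_t$ (along any fixed direction of $\beta_t^\perp$ if this vector vanishes). Then

$$a_t=F_t(\chi_t,y_t),\qquad F_t(\chi,y):=\rho_t\chi+\sigma_t\sqrt{1-\chi^2}\,y.$$

The $y_t$ are i.i.d. spherical coordinates, independent of $b$ and of all the $(\sigma_s,D_s)$. Consider the condition

$$|n\sigma_t^2-\tau p|\le\tau p/2\quad\text{for all }t\le T.\tag{4}$$

It implies $\sigma_t\le1/10$ and $\sigma_t\le\sqrt3\,\sigma_T$. Let $\mathcal R$ be the event that (4) holds and all $|y_t|\le1/20$. By (A3) and a union bound, $P(\mathcal R^c)\le e^{-cp}$.

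Suppose that (4) holds, $|y|\le1/10$, $\chi,\chi^*\in[0,1]$ and $\min(\chi,\chi^*)\le\rho_T$. Then

$$F_t(\chi,y)-F_t(\chi^*,y)=g\,(\chi-\chi^*)\quad\text{with }g\in[1/2,3/2],\tag{5}$$

because $g=\rho_t-y\sigma_t(\chi+\chi^*)/(\sqrt{1-\chi^2}+\sqrt{1-\chi^{*2}})$.

PROOF OF THEOREM 1. There are five steps.

*Step 1: A family of directions.* Fix $\beta$ and a unit vector $v\perp\beta$. Let $\bar x=c_1p$, with $c_1\le1$ small, and $\mathcal X=\{0\}\cup[1,\bar x]$. We take $\beta_t=\beta(x_t)$ with $x_t\in\mathcal X$, where

$$\beta(x)=\sqrt{1-x/n}\,\beta+\sqrt{x/n}\,v.$$

Put $\chi(x)=b'\beta(x)$. Define $y_t(x)$ by $a_t=F_t(\chi(x),y_t(x))$, so that $y_t=y_t(x_t)$.

Let $\mathcal F$ be generated by $b$ and all the $\sigma_t,D_t,a_t$. The weights are $\mathcal F$-measurable. Let $\mathcal E\in\mathcal F$ be the event on which three conditions hold:

- condition (4);
- $-1\le\sqrt n\,b'v\le0$;
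- $|y_t(x)|\le1/10$ for all $t<T$ and $x\in\mathcal X$.

Under the first two conditions, direct calculation gives, for $x<x^*$ in $\mathcal X$,

$$\tfrac13(x^*-x)\le n\{\chi(x)-\chi(x^*)\}\le2(x^*-x).$$

Thus $0\le\chi(x)\le\rho_T$ and $1-\chi(x)^2\asymp p/n$ on $\mathcal X$. If also $|y_t(x)|\le1/10$ at some $x\in\mathcal X$, then (5) gives, for every other $x^*\in\mathcal X$,

$$\frac cp\le\frac{y_t(x^*)-y_t(x)}{x^*-x}\le\frac Cp.\tag{6}$$

Apply this at $x=x_t$. For $c_1$ small, the event $\mathcal R$ and the second condition imply the third. The second condition has probability bounded below, by Lemma 1. Hence $P(\mathcal E)\ge c$ for every choice of the $x_t$.

*Step 2: The conditional risk.* Let $\mathcal G$ be generated by $\mathcal F$ and the $x_t$, which will be random in Step 4. We claim that, on $\mathcal E$,

$$n\,\mathbb E[\sin^2(\widehat v,\beta)\mid\mathcal G]\ge c\Big(A^2+pB^2+p\sum_{t<T}w_t^2\Big),\tag{7}$$

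where

$$A=\sum_{t<T}w_t\sqrt{x_t},\qquad B=\rho_Tw_T+\sum_{t<T}\kappa_tw_ty_t$$

for some $\mathcal G$-measurable $\kappa_t\in[c,C]$.

If $\mu_1\geq\mu_2$ are the two largest eigenvalues of $M$, its spectral decomposition gives

$$\|\Pi M\beta\|\le(\mu_1+\mu_2)\sin(\widehat v,\beta)\le\sin(\widehat v,\beta).\tag{8}$$

Given $\mathcal G$, we have $\widehat b_t=\eta_t+\omega_tV_t$ for $t<T$. The $V_t$ are independent and uniform on the unit spheres of $\{\beta_t,b\}^\perp$, and

$$\omega_t^2=\sigma_t^2(1-y_t^2),\qquad\eta_t=(\rho_t-\chi_tg_t)\beta_t+g_tb,\qquad g_t=\frac{\sigma_ty_t}{\sqrt{1-\chi_t^2}}.$$

With $Q_t$ the projector on $\{\beta_t,b\}^\perp$,

$$\mathbb E[\Pi\widehat b_t\widehat b_t'\beta\mid\mathcal G]=(\beta'\eta_t)\Pi\eta_t+\frac{\omega_t^2}{p-2}\Pi Q_t\beta.$$

On $\mathcal E$, the numbers $\beta'\eta_t$, $\beta'\widehat b_t$ and $\rho_t-\chi_tg_t$ lie in $[1/2,3/2]$. Also $\|Q_t\beta\|\le\sqrt{x_t/n}$. Taking $\kappa_t=(\beta'\eta_t)\sigma_t/\sqrt{1-\chi_t^2}$, we obtain

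$$\sqrt n\,\mathbb E[\Pi M\beta\mid\mathcal G]=A^*v+B\sqrt n\,\Pi b+O(A/n),\qquad A^*\ge A/4.$$

The vector $\sqrt n\,\Pi b$ has norm of order $\sqrt p$, and its inner product with $v$ is at most one in absolute value. The right-hand side therefore has norm at least $c(A+\sqrt p\,|B|)$.

Finally, the component of $\Pi\widehat b_t\widehat b_t'\beta$ orthogonal to $\beta,v,b$ is conditionally centered, by symmetry. Its second moment is at least $\omega_t^2(p-3)/\{4(p-2)\}\ge cp/n$. Conditional independence and (8) prove (7).

*Step 3: The term $p/m$.* Take $x_t=0$ for $t\le m$ and $x_t=\bar x$ for $m<t<T$. On $\mathcal E$, we have $B\ge w_T/2-C(1-w_T)$, so either $B\ge1/4$ or $1-w_T\ge c$. In the latter case, either the first $m$ blocks have total weight at least $c/2$, or $A\ge c\sqrt{\bar x}/2$. In every case the right-hand side of (7) is at least $cp/m$. Hence $R(\widehat v)\ge cp/m$.

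Since $r_1+r_2\le3p$, this proves the theorem for bounded $m$. From now on $m$ exceeds a large constant.

*Step 4: A prior and its posterior.* Fix $\Lambda\in[L,\bar\Lambda]$ and set

$$\gamma=\sqrt{8\Lambda/p},\qquad\Delta=c_2L/\gamma,\qquad\alpha=1.05\,m/(T-1),$$

where the small constant $c_2$ is chosen below. Then $\alpha\le\min(0.96,3e^{-L})$. For $c_0$ small, we also have $\gamma\le1$, $1\le\Delta\le\bar x/4$ and $1/\gamma\le\bar x/2$.

Draw the $x_t$, $t<T$, independently. With probability $\alpha$, let $x_t=0$. Otherwise, give it the density proportional to $e^{-x/\Delta}$ on $[\Delta,\bar x]$. Given $\mathcal F$, the $x_t$ remain independent. On $\mathcal E$, their likelihoods are proportional to

$$\ell_t(x)=\frac{(1-y_t(x)^2)^{(p-4)/2}}{\sqrt{1-\chi(x)^2}}.$$

The denominator varies by a bounded factor. Taylor's formula for $\log(1-y^2)$ and (6) give, for $\delta>0$ and $x,x+\delta\in\mathcal X$,

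$$\log\frac{\ell_t(x+\delta)}{\ell_t(x)}\ge c\delta\,y_t(x)_--C\delta\,y_t(x)_+-C\frac{\delta^2}p-C.\tag{9}$$

Call a past block *near* if $y_t(0)\ge\gamma$, and *far* otherwise. This classification is $\mathcal F$-measurable. We claim that, on $\mathcal E$, every far block satisfies

$$P(x_t>0\mid\mathcal F)\ge c,\qquad\mathbb E[(y_t)_-\mathbf 1\{x_t\le\bar x/2\}\mid\mathcal F]\le C\gamma.\tag{10}$$

Apply (9) with $x=0$ and $\delta\in[\Delta,2\Delta]$. Since $\Delta\gamma=c_2L$ and $\Delta^2/p\le c_2^2L$, a small $c_2$ gives

$$\ell_t(\delta)/\ell_t(0)\ge c\exp\{-L+c\Delta\,y_t(0)_-\}.$$

The prior masses of $\{0\}$ and $[\Delta,2\Delta]$ are at most $3e^{-L}$ and at least $c$, respectively. Their posterior masses $\pi_0,\pi_1$ thus satisfy $\pi_1\ge c\pi_0\exp\{c\Delta\,y_t(0)_-\}$. It follows that

$$\pi_0\le1-c,\qquad\pi_0\,y_t(0)_-\le C/\Delta\le C\gamma.$$

For $x\in[\Delta,\bar x/2]$ with $y_t(x)<0$, apply (9) with $\delta=1/\gamma\le\sqrt p$. This gives

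$$y_t(x)_-\,\ell_t(x)\le C\gamma\,\ell_t(x+1/\gamma).$$

The same shift changes the prior density by the factor $e^{1/(c_2L)}\le C$. Integrating against the prior completes the proof of (10).

*Step 5: Conclusion.* We work on $\mathcal E$. Let $W$ be the total weight of the far blocks, $W_1$ that of the near blocks, and $N$ the number of near blocks. Let $W_0\le1/2$ be a small constant.

Suppose first that $W\ge W_0$. The variable $\sum_{\rm far}w_t\mathbf 1\{x_t>0\}$ lies in $[0,W]$ and has conditional mean at least $cW$. Hence $A^2\ge c\Delta$ with conditional probability at least $c$.

Suppose next that $W<W_0$, and put $Z=\sum_{\rm far}w_t(y_t)_-\mathbf 1\{x_t\le\bar x/2\}$. Near blocks have $y_t\ge\gamma$, by (6). Blocks with $x_t>\bar x/2$ have $(y_t)_-\le C\sqrt{x_t/p}$. Therefore

$$B+CA/\sqrt p\ge c\,(w_T+\gamma W_1-CZ).$$

By (10) and Markov's inequality, we can choose $W_0$ so that $CZ\le\gamma/4$ with conditional probability at least $1/2$. Since $w_T+\gamma W_1\ge\gamma/2$, the last parenthesis is then at least $\max(w_T/2,\gamma/4)$. The right-hand side of (7) is then at least

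$$cp\Big(\gamma^2+w_T^2+\sum_{\rm near}w_t^2\Big)\ge c\Big(\Lambda+\frac p{N+1}\Big).$$

One of these two conclusions thus holds on an event of probability at least some constant $c_3>0$. On $\mathcal E$, we have $N\le\#\{t:y_t\ge\gamma\}$, and this count has mean at most $Te^{-2\Lambda}$. So it is at most $CTe^{-2\Lambda}$ outside an event of probability $c_3/4$. For $m$ large, Chebyshev's inequality shows that the sequence of directions belongs to $\mathcal B_m$ outside an event of probability $c_3/4$. All these events belong to $\mathcal G$. Integrating (7) over what remains gives

$$R(\widehat v)\ge c\min\Big\{L\sqrt{\frac p\Lambda},\ \Lambda+\frac p{1+Te^{-2\Lambda}}\Big\}.\tag{11}$$

Take $\Lambda=\min(\bar\Lambda,r_2)$. If $\Lambda=r_2$, then $\Lambda=L\sqrt{p/\Lambda}$. If $\Lambda=\bar\Lambda$, then $Te^{-2\Lambda}\le\sqrt p\,e^{-L}$, so

$$\frac p{1+Te^{-2\bar\Lambda}}\ge\tfrac12\min(p,\sqrt p\,e^L)\ge\tfrac12\sqrt{pL}\ge\tfrac12L\sqrt{p/\bar\Lambda}.\tag{12}$$

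In both cases, $R(\widehat v)\ge cL\sqrt{p/\Lambda}=c\max(L\sqrt{p/\bar\Lambda},r_2)$. Together with Step 3, this proves the theorem. □

PROOF OF THEOREM 2. Fix a sequence in $\mathcal B_m$ and a set $S$ of $m$ past indices with $\beta_t=\beta$. Steps 1 and 2 hold for arbitrary random nonnegative weights summing to one.

*Step 1: Linearization.* Put $\xi_t=\rho_t\sigma_t(\beta'\beta_t)U_t$. Since $|\beta'U_t|\le\sqrt{x_t/n}$, expanding $\widehat b_t\widehat b_t'$ gives

$$\|\Pi M\beta\|\le2\sum_tw_t\sqrt{x_t/n}+\Big\|\sum_tw_t\xi_t\Big\|.$$

Suppose that $\max_t\sigma_t^2\le1/16$ and $\sum_tw_tx_t\le n/16$. Then $\beta'M\beta\ge3/4$ and $\|\Pi M\Pi\|\le1/4$. Projecting the eigenvector equation on $\beta^\perp$ gives $\sin(\widehat v,\beta)\le2\|\Pi M\beta\|$.

The first condition fails with probability at most $CTe^{-cn}\le C/n$. If the second fails, the loss is at most $16\sum_tw_tx_t/n$. Hence

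$$n\,\mathbb E\sin^2(\widehat v,\beta)\le C\Big(1+\mathbb E\sum_tw_tx_t+n\,\mathbb E\Big\|\sum_tw_t\xi_t\Big\|^2\Big).\tag{13}$$

*Step 2: The noise term.* For every real $k\in[1,T]$,

$$n\,\mathbb E\Big\|\sum_tw_t\xi_t\Big\|^2\le C\{\log(eT/k)+(p+k)\,\mathbb E\|w\|^2\}.\tag{14}$$

Indeed, let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^p$ points, and put

$$s^2=C\log(eT/k),\qquad Z=\max_{u\in\mathcal U}\sum_t(\sqrt n\,u'\xi_t-s)_+^2.$$

By the Cauchy–Schwarz inequality, $\sqrt n\,\|\sum_tw_t\xi_t\|\le2(s+\|w\|\sqrt Z)$. Lemma 1(iii) and independence give $\mathbb Ee^{cZ}\le5^p(1+k/T)^T$. Hence $\mathbb E(Z-C(p+k))_+\le C$. Since $\|w\|\le1$, inequality (14) follows.

It now suffices to find $k\in[1,T]$ such that the weights $w^\Lambda$ satisfy

$$\mathbb E\sum_tw_tx_t\le CL\sqrt{\frac p\Lambda},\qquad\mathbb E\|w\|^2\le\frac Ck,\qquad\frac pk\le\frac pm+\sqrt{\frac p\Lambda},\qquad\log\frac{eT}k\le\Lambda.\tag{15}$$

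*Step 3: Comparison with undisplaced blocks.* Changing the sign of $(\beta_t,\widehat b_t)$ according to $b$, we may assume $\chi_t\ge0$. This preserves the joint law of $b$ and the $(\sigma_t,y_t)$.

Choose deterministic unit vectors $v_t\perp\beta$ with $\beta_t\in\mathrm{Span}(\beta,v_t)$. The variables $\zeta_t=\sqrt n\,b'v_t$ have bounded sub-Gaussian norm. On $\mathcal R$,

$$n(\rho_T-\chi_t)\ge\rho_Tx_t/2-\sqrt{x_t}\,|\zeta_t|\ge x_t/4-2\zeta_t^2.$$

Put $a_t^0=F_t(\rho_T,y_t)$. It equals $a_t$ for $t\in S$, and lies in $[1/2,1]$ on $\mathcal R$. On this event,

$$n(a_t^0-|a_t|)\ge x_t/8-3\zeta_t^2.\tag{16}$$

For $a_t\ge0$, this follows from (5). For $a_t<0$, it follows from $|a_t|\le\sigma_t\le1/10$ and $x_t\le n$.

Given $b$ and $\mathcal R$, the $a_t^0$ are i.i.d. With $\bar a=\rho_T\sqrt{1-\tau p/n}$, we have on $\mathcal R$

$$n|a_t^0-\bar a|\le|n\sigma_t^2-\tau p|+Cp|y_t|.$$

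By Lemma 1(ii) and (4), the conditional sub-Gaussian norm of $n(a_t^0-\bar a)$ is at most $C\sqrt p$.

*Step 4: A bound for exceptional events.* For the power rule, the entropy of $w$ is at most $\log T$, so

$$q\sum_tw_t\log a_t^2\ge\log\Big(T^{-1}\sum_{t<T}|a_t|^{2q}\Big)\ge q\min_{t\in S}\log a_t^2-L.$$

Consequently $\sum_tw_t(1-a_t^2)\le2\max_{t\in S}(1-a_t^2)+L/q$, the inequality being trivial if the maximum exceeds $1/2$. For the nearest-block rule, it holds without the last term. The triangle inequality for the sine now gives

$$\sum_tw_tx_t\le C\max_{t\le T}n\sigma_t^2+CL\sqrt{p/\Lambda}.\tag{17}$$

By Lemma 1(ii), the maximum has second moment at most $Cp^2$. Thus $\mathcal R^c$ contributes at most $CL\sqrt{p/\Lambda}$ to the first expectation in (15). It contributes at most $e^{-cp}\le1/T$ to the second. In Step 5, all expectations are conditional on $\mathcal R$.

*Step 5: The two rules.* If $\Lambda<8L$, take $k=m$. Only the first inequality in (15) needs proof. The choice of the nearest blocks and (16) give

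$$\frac18\sum_tw_tx_t\le3\sum_tw_t\zeta_t^2+n\sum_tw_t(a_t^0-\bar a)-\frac nm\sum_{t\in S}(a_t^0-\bar a).$$

If $w_t\le1/m$ and $\mathbb Ee^{Z_t^2}\le2$ for all $t$, Jensen's inequality gives $\mathbb E\sum_tw_tZ_t^2\le\log(2T/m)$. The right-hand side above therefore has mean at most $C(L+\sqrt{pL})\le CL\sqrt{p/\Lambda}$.

If $\Lambda\ge8L$, take $k=me^{-L-\Lambda/4}$. Here $\bar\Lambda>L$, so $m=\sqrt p\,e^{\bar\Lambda-L}$ and $k\ge\sqrt p\,e^{\Lambda/2}$. Also $\log(eT/k)=2L+\Lambda/4$. This gives the last two inequalities in (15).

Put $\theta=q/n$ and $K_t=(a_t^0)^{2q}/\mathbb E[(a_t^0)^{2q}\mid b]$. Given $b$, the centered variable $\log K_t-\mathbb E[\log K_t\mid b]$ has sub-Gaussian norm at most $C\theta\sqrt p$. For $c_*$ small, it follows that

$$\mathbb E[K_t^2\mid b]\le e^{C\theta^2p}\le e^{\Lambda/4},\qquad\mathbb Ee^{24\theta\zeta_t^2}\le2.$$

By Chebyshev's inequality, the event $\mathcal S=\{\sum_{t\in S}K_t\ge m/2\}$ fails with probability at most $4/k$. On $\mathcal S$, inequality (16) gives

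$$w_t\le\frac2mK_t\exp\{12\theta\zeta_t^2-\theta x_t/4\}.$$

Since $\zeta_t$ is a function of $b$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal S}\|w\|^2]\le\frac{8Te^{\Lambda/4}}{m^2}\le\frac8k,\qquad\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_tw_te^{\theta x_t/4}\Big]\le\frac{4T}m.$$

By Jensen's inequality, the second bound yields $\mathbb E[\mathbf 1_{\mathcal S}\sum_tw_tx_t]\le CL/\theta$. On $\mathcal S^c$, use $\|w\|\le1$ and (17). The contributions are at most $4/k$ and $Cp/k+CL\sqrt{p/\Lambda}$, and here $p/k\le\sqrt{p/\Lambda}$.

This proves (15), and hence (3). For $\Lambda=\min(\bar\Lambda,r_2)$, we have $\Lambda\le r_2$ and $L\sqrt{p/\Lambda}=\max(L\sqrt{p/\bar\Lambda},r_2)$, which gives the last assertions. □

PROOF OF THEOREM 3. For the upper bound, apply (13) to the second halves. Their vectors $\xi_t$ are centered, mutually independent and independent of the weights, so $n\,\mathbb E\|\sum_tw_t\xi_t\|^2\le Cp\,\mathbb E\|w\|^2$. The bounds (15) with $\Lambda=\bar\Lambda$ give $R\le Cr_1$.

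For the lower bound, use the construction of Theorem 1 on the first halves. By Lemma 1, $\mathbb E\,\widetilde b_t\widetilde b_t'=\nu\beta_t\beta_t'+\nu^*I_p$ for some scalars $\nu\ge1/2$ and $\nu^*$. Given $\mathcal G$, the vector $\Pi\widetilde b_t\widetilde b_t'\beta$ therefore has mean $\nu\sqrt{1-x_t/n}\sqrt{x_t/n}\,v$. Its component orthogonal to $v$ has second moment at least $cp/n$. This includes $t=T$. By (8), inequality (7) is replaced by

$$n\,\mathbb E[\sin^2(\widehat v,\beta)\mid\mathcal G]\ge c\Big(A^2+p\sum_{t\le T}w_t^2\Big).$$

The sequence of Step 3 again gives $R\ge cp/m$. Step 4 and the first case of Step 5 are unchanged. In the second case, $w_T+W_1\ge1/2$ directly gives the bound $cp/(N+1)$. We obtain (11) without the additive term $\Lambda$. Taking $\Lambda=\bar\Lambda$ and using (12) proves $R\ge cr_1$. □

PROOF OF PROPOSITION 1. With $S$ as above, let $r$ be the maximum of $\sin(v_J,\beta)$ over $J\subset S$ with $|J|\ge m/2$. Apply (13) and (14), with $k=m$, to equal weights on a maximizing set. This gives $n\,\mathbb Er^2\le C(p/T+1)$.

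The criterion defining $\widehat I$ is at most $2r$ at $S$, and hence at $\widehat I$. The set $J=\widehat I\cap S$ has at least $2m-T\ge m/2$ elements. Therefore $\sin(v_{\widehat I},\beta)\le\sin(v_{\widehat I},v_J)+\sin(v_J,\beta)\le3r$. □
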